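# The Label Cost of Reusing Preference Data for Concave Distribution-Level Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference tilting adds a distribution-level objective, such as diversity or fairness, to preference training without requesting new comparisons. We determine the worst-case price of this reuse. The background reward lies in a known finite class $\mathcal R$ of $[0,1]$-valued functions, Bradley–Terry labels arrive in $T$ batches, and the KL coefficient is $\beta\le1$. The distribution-level objective is known, concave, and has curvature at most $\lambda$. (i) For per-prompt or pooled objectives, regret $\varepsilon$ takes $\exp(\Theta(\Lambda/\beta))$ labels, where $\Lambda=\min\{\lambda^{1/(T+1)},\varepsilon^{-1/T}\}$. The lower bound holds for embedding diversity at a single prompt, however the comparisons are chosen. On-policy sampling with exact optimization attains it. (ii) For concave compositions of a per-prompt stage and a pooled stage, the exponent $1/(T+1)$ becomes $2/(T+2)$. Both results hold once $\Lambda$ exceeds an absolute constant, up to factors polynomial in $T$, $1/\varepsilon$ and $\log|\mathcal R|$. In particular, for fixed $\beta$ and $\lambda=\varepsilon^{-2}$, a dataset fixed in advance needs $e^{\Omega(1/\varepsilon)}$ labels in the worst case, and $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ batches are necessary and sufficient for polynomially many labels.

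## 1 Introduction

Ordinary KL-regularized post-training can rely on one preference dataset. When rewards lie in $[0,1]$, every candidate optimum is within a factor $e^{1/\beta}$ of the reference policy. Hence $e^{O(1/\beta)}\log|\mathcal R|/\varepsilon$ comparisons sampled from the reference suffice (Wu et al., 2025).

Anonymous (2026) extend post-training to objectives that depend on the whole response distribution. They linearize the objective at an anchor policy and inject the resulting reward by tilting the reference. Their Proposition 1 shows that refreshing the anchor converges, and their Proposition 4 shows that tilting can reuse the original comparisons. The latter is a population statement, which assumes that the comparisons already identify the background optimum. Their nested experiments, however, also refresh the comparisons. This leaves a statistical question:

> *When the distribution-level objective is fully known, how many comparisons does the joint problem need, and how often must they be collected anew?*

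The bounded-ratio argument gives only $e^{O(\lambda/\beta)}$ for an objective of curvature $\lambda$. We find the correct exponent for every number of batches. For sufficiently small target regret, the exponential factor in the label cost is $\exp(\Theta(\Lambda/\beta))$, with $\Lambda$ as follows.

| Concave objective | One dataset | One refresh | $T$ batches |
|---|---|---|---|
| Per-prompt or pooled | $\lambda^{1/2}$ | $\lambda^{1/3}$ | $\lambda^{1/(T+1)}$ |
| Concave composition of both | $\lambda^{2/3}$ | $\lambda^{1/2}$ | $\lambda^{2/(T+2)}$ |

Our lower bound grants the learner unlimited computation, unlimited anchor refreshes, free choice of comparisons, and noiseless reward values. It therefore covers every injection site and preference loss. The obstruction is that a distribution-level objective links responses together. Learning the rewards of common responses can send the optimum to rare responses that no earlier dataset could have located, and this can happen repeatedly.

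The upper bounds show that this obstruction accounts for the whole exponential cost. They use maximum likelihood and on-policy sampling, with Gaussian reference tilts added in the two-stage case. Earlier separations between offline and on-policy preference learning, such as that of Kim et al. (2026), restrict the offline data to a given policy. Ours holds for the best possible dataset, and already at $\beta=1$, where the ordinary problem is easy offline. Appendix A discusses related work.

## 2 Formulation & Objective

There are finitely many prompts, with a known full-support distribution $\rho$. Each has a finite response set. All policies are allowed, $\pi_{\rm ref}$ has full support, and $0<\beta\le1$. Write $\langle f,\pi\rangle=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot\mid x)}f(x,y)$, extended linearly in $\pi$, and let $\mathrm{KL}$ denote relative entropy averaged over $\rho$. For a background reward $r$, the joint objective is

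$$J_r(\pi)=\langle r,\pi\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})+\Omega(\pi).\tag{1}$$

**The Distribution-Level Objective.** We use the model of Anonymous (2026). Given features with $\|\phi(x,y)\|\le1$, set

$$C(x,\pi)=\mathbb E_{y\sim\pi(\cdot\mid x)}\phi(x,y),\qquad S(\pi)=\mathbb E_{x\sim\rho}\,\Omega_1(C(x,\pi)),\qquad \Omega(\pi)=\Omega_2(S(\pi)).$$

Let $z_\pi=\nabla\Omega_2(S(\pi))$. The gradient of $\Omega$ at $\pi$ is the *linearization reward*

$$g_\pi(x,y)=\big\langle D\Omega_1(C(x,\pi))^\top z_\pi,\ \phi(x,y)\big\rangle .$$

**Assumption 1 (Concave composition).** *(i) For $i=1,2$, the map $\Omega_i$ is $M_i$-Lipschitz with $L_i$-Lipschitz derivative on an open convex set containing its possible inputs. The curvature $M_2L_1+M_1^2L_2$ is at most $\lambda$, where $\lambda\ge1$. (ii) On these sets, $\Omega_2$ is concave, and $\langle z_\pi,\Omega_1(\cdot)\rangle$ is concave for every policy $\pi$.*

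Part (i) is their regularity assumption. Part (ii) is the usual composition rule. It makes $\Omega$ concave, since

$$\Omega(\pi)=\min_{\pi'}\{\Omega(\pi')+\langle z_{\pi'},S(\pi)-S(\pi')\rangle\}.$$

We call an objective satisfying Assumption 1 *two-stage*. It is *one-stage* if, in addition, it is per-prompt ($\Omega_2=\mathrm{id}$) or pooled ($\Omega_1=\mathrm{id}$). After rescaling features, all the example objectives of Anonymous (2026) are one-stage.

**Example 1 (Continuous diversity).** *For unit-norm embeddings $\phi$, the objective $\Omega(\pi)=-\frac\lambda2\mathbb E_x\|C(x,\pi)\|^2$ is one-stage with curvature $\lambda$.*

By Lemma 1 in Appendix B, the maximizer $\pi_r$ of $J_r$ is the unique solution of

$$\pi(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp\big((r(x,y)+g_\pi(x,y))/\beta\big).\tag{2}$$

**Batched Labels.** The learner knows everything in (1) except the true reward $r^\star$. It knows a finite class $\mathcal R\ni r^\star$ of $[0,1]$-valued rewards. A comparison $(x,y,y')$ independently prefers $y$ with probability $\sigma(r^\star(x,y)-r^\star(x,y'))$, where $\sigma$ is the logistic function.

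A *$T$-batch learner* chooses each of $T$ batches of comparisons using its own randomness and the labels of earlier batches. It then returns a policy $\hat\pi$, with regret

$$\mathrm{Reg}=J_{r^\star}(\pi_{r^\star})-J_{r^\star}(\hat\pi).$$

Reusing one dataset is the case $T=1$. For $s\in\{1,2\}$ and $\varepsilon\in(0,1)$, define

$$\Lambda_s=\min\big\{\lambda^{s/(T+s)},\ \varepsilon^{-1/T}\big\}.\tag{3}$$

## 3 A Lower Bound on Data Reuse

### 3.1 The Label–Batch Trade-off

**Theorem 1 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $s\in\{1,2\}$, $T\ge1$, $\beta\in(0,1]$ and $\Lambda_s\ge C_0$. There is an $s$-stage instance of curvature at most $\lambda$, with $s$ prompts, on which every $T$-batch learner using at most*

$$\exp(c_0\Lambda_s/\beta)$$

*comparisons in total has $\mathbb E\,\mathrm{Reg}>\varepsilon$ for some $r^\star\in\mathcal R$. The feature dimension and $\log|\mathcal R|$ are $O(T\Lambda_s/\beta)$. The bound holds even if each comparison reveals the exact rewards of both responses.*

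For $s=1$ the objective is Example 1. For $s=2$ it is the sum of a per-prompt and a pooled quadratic penalty. Because exact rewards are allowed, the theorem also bounds the number of background-reward evaluations needed by comparison-site injections.

### 3.2 How the Objective Hides Responses

Take $u\asymp\Lambda_s$ and $d\asymp u/\beta$. Responses are arranged in levels $0,\dots,T$, and the reward depends on secrets $\theta_1,\dots,\theta_{T+1}\in\{\pm1\}^d$. A level-$j$ response carries a *clue*, which has only $d/u$ nonzero coordinates. For $j\ge1$ it also carries a *key* in $\{\pm1\}^d$. The reward favors clues aligned with $\theta_{j+1}$, but only when the key is correlated with $\theta_j$. A learner that does not know $\theta_j$ needs $e^{\Omega(d)}$ attempts to find such a key, so each batch uncovers only one secret.

Without $\Omega$, these keys would be too rare to matter. The diversity penalty, however, pushes the keys at level $j$ to cancel the average clue at level $j-1$. A key is $u$ times longer than a clue, so mass roughly $u^{-j}$ on well-correlated keys achieves this. The penalty for omitting that mass is about $\lambda u^{-2j}$, and the KL cost of including it is about $u^{-(j-1)}$. The optimum therefore reaches level $T$ when $\lambda\gtrsim u^{T+1}$. A learner that has not seen the last secret then loses about $u^{-T}$.

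With two stages, a pooled penalty passes a secret from a frequent prompt to a rare one. The per-prompt penalty acts at full strength on the rare prompt, where a second chain begins. This doubles the attainable depth. Appendix C gives the constructions and computes their optima exactly.

## 4 Attaining the Lower Bound

### 4.1 On-Policy Batches

**Algorithm 1** Batched preference optimization

**Require:** number of batches $T$, batch size $n$

1. Set $r_0\equiv0$.
2. For $t=1,\dots,T$:
   - Choose a sampling policy $\mu_{t-1}$. By default, $\mu_{t-1}=\pi_{r_{t-1}}$.
   - Label $n$ independent triples with $x\sim\rho$ and $y,y'$ drawn independently from $\mu_{t-1}(\cdot\mid x)$.
   - Let $r_t\in\mathcal R$ maximize the likelihood of all labels so far.
3. Return $\pi_{r_T}$.

The fitting step is reference-tilted DPO over the policies proportional to $\pi_{\rm ref}e^{(r+g)/\beta}$ with $r\in\mathcal R$. Whichever anchor defines $g$, the tilted loss of such a policy equals the logistic loss of $r$. Computing $\pi_{r_t}$ requires anchor refreshes but no labels. We assume that this computation is exact.

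**Theorem 2 (On-policy batches).** *Run Algorithm 1 with the default sampling policies, and let $w\ge1$.*

1. *For every concave, continuously differentiable $\Omega$,*
$$\mathbb E\,\mathrm{Reg}\le2w^{-T}+26\,e^{4w/\beta}\,\frac{T\log|\mathcal R|}{n}.$$
2. *If $\Omega$ is one-stage and $\lambda\le w^{T+1}$, then*
$$\mathbb E\,\mathrm{Reg}\le26\,e^{7w/\beta}\,\frac{T\log|\mathcal R|}{n}.$$

*Consequently, for one-stage objectives, $n\ge52\,Te^{16\Lambda_1/\beta}\log|\mathcal R|/\varepsilon$ gives $\mathbb E\,\mathrm{Reg}\le\varepsilon$.*

The algorithm does not need to know $w$, $\lambda$ or $\varepsilon$. The proof shows that a batch of size about $e^{4w/\beta}$ shrinks the disagreement between the remaining candidate optima by a factor $w$. Once that disagreement is of order $w^2/\lambda$, the candidates are within a pointwise factor $e^{O(w/\beta)}$ of each other, and one more batch finishes.

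### 4.2 Gaussian Reference Tilts

With two stages, an error in the pooled gradient $z_\pi$ tilts every prompt, including rare ones. We cover this error by randomizing the tilt. At a fixed prompt $x$, let $Q_t[f]$ be the response distribution that maximizes

$$\mathbb E_{y\sim p}f(y)-\beta\,\mathrm{KL}(p\|\pi_{\rm ref}(\cdot\mid x))+\big\langle z_{\pi_{r_t}},\ \Omega_1(\mathbb E_{y\sim p}\phi(x,y))\big\rangle.\tag{4}$$

Put $w=4\lambda^{2/(T+2)}$, $R_t=4\sqrt{\lambda w^{-t}}$ and $\gamma_t^2=\beta R_t^2/w$. For a standard Gaussian vector $\xi$, define

$$\mu_t(\cdot\mid x)=\tfrac12\pi_{r_t}(\cdot\mid x)+\tfrac12\mathbb E_\xi\,Q_t\big[r_t+\gamma_t\langle\xi,\phi\rangle\big].\tag{5}$$

**Theorem 3 (Two-stage objectives).** *Under Assumption 1, run Algorithm 1 with the default sampling policies if $\varepsilon^{-1/T}\le w$, and with (5) otherwise. A batch size*

$$n=O\big(Te^{440\Lambda_2/\beta}\log|\mathcal R|/\varepsilon^4\big)$$

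*gives $\mathbb E\,\mathrm{Reg}\le\varepsilon$.*

### 4.3 How Many Batches Are Needed?

**Corollary 1.** *Fix $\beta\in(0,1]$, $a>0$ and $s\in\{1,2\}$, and let $\lambda=\varepsilon^{-a}$. As $\varepsilon\to0$, the least number of batches for which $\mathrm{poly}(1/\varepsilon,\log|\mathcal R|)$ labels give expected regret $\varepsilon$ on all $s$-stage instances is*

$$\big(\min\{1,sa\}+o(1)\big)\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

For a concrete separation, take $\beta=1$, $\lambda=\varepsilon^{-2}$ and the diversity instance of Theorem 1 with $T=1$. It has $\log|\mathcal R|=O(1/\varepsilon)$, and every fixed dataset needs $e^{\Omega(1/\varepsilon)}$ labels. By Theorem 2, $\lceil\log(1/\varepsilon)\rceil$ batches solve it with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ labels in total.

**Scope.** Our constants are large, so the theorems describe scaling and make no prediction at experimental parameter values. The hard reward class is nonlinear, and the lower bound need not hold for more structured classes. For concave objectives outside Assumption 1(ii), Theorem 2(1) applies, but we do not determine the dependence on curvature.

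# Appendix

## A Related Work

### A.1 Offline and On-Policy Preference Learning

Xiong et al. (2024) analyze iterative preference learning under KL regularization. Zhao et al. (2024) obtain $1/\varepsilon$ rates, with additive dependence on coverage after two sampling phases. Wu et al. (2025) show that greedy sampling suffices because all candidate optima have bounded ratios to the reference. Algorithm 1 with default sampling is this familiar greedy scheme, applied to the joint objective.

The closest work is Kim et al. (2026), who show that on-policy updates progressively improve coverage. Our contraction argument follows their principle. For linear softmax policies, they prove a lower bound for data drawn from the base policy and remove the coverage dependence in two rounds by optimal design. Our setting has a nonlinear objective and a general reward class. Here no design succeeds with polynomially many labels in a constant number of batches (Corollary 1), and our upper bounds need no coverage assumption.

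### A.2 Distribution-Level Objectives

Hazan et al. (2019) and Anonymous (2026) reduce nonlinear objectives to sequences of reward maximizations. Latham & Moharrami (2026) study offline RLHF with constraints. We are not aware of an earlier trade-off between labels and batches for a known nonlinear objective.

### A.3 Limited Adaptivity

Zanette (2021) and Johnson et al. (2023) show that limited adaptivity can make reinforcement learning exponentially harder, using the dynamics of a Markov decision process. Hiding one layer per round goes back to Nemirovski (1994), and geometrically shrinking layers appear in Balkanski & Singer (2018). We borrow that proof pattern. The new ingredient is an instance in which a diversity penalty forces the optimum through all the layers. Gaussian perturbation is a standard device (Duchi et al., 2012), which we use to obtain coverage.

## B Omitted Results and Proofs for Section 2

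For real-valued rewards $r,r'$, define their *disagreement* as $D(r,r')=\langle r-r',\pi_r-\pi_{r'}\rangle$.

**Lemma 1 (Stability of the joint optimum).** *Let $\Omega$ be concave and continuously differentiable. Write $\pi=\pi_r$, $\pi'=\pi_{r'}$ and $D=D(r,r')$.*

1. *The policy $\pi$ is the unique solution of (2), and $J_r(\pi)-J_r(p)\ge\beta\,\mathrm{KL}(p\|\pi)$ for every policy $p$.*
2. *$D\ge J_r(\pi)-J_r(\pi')$ and $D\ge\beta\,\mathrm{KL}(\pi\|\pi')+\beta\,\mathrm{KL}(\pi'\|\pi)$. If $|r-r'|\le1$, then $D\le2$.*
3. *Under Assumption 1, $M_1\|z_\pi-z_{\pi'}\|\le\sqrt{\lambda D}$.*
4. *If also $\Omega_1=\mathrm{id}$ and $|r-r'|\le1$, then $\pi\le e^{2(1+\sqrt{\lambda D})/\beta}\pi'$ pointwise.*

*Proof.* The function $J_r$ is strictly concave and has infinite inward slope at the boundary. Its maximizer is therefore interior and is characterized by stationarity, which is (2). Substituting (2) gives

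$$J_r(\pi)-J_r(p)=\beta\,\mathrm{KL}(p\|\pi)+\big[\Omega(\pi)+\langle g_\pi,p-\pi\rangle-\Omega(p)\big].$$

The bracket is nonnegative, proving part 1. Next, $D$ is the sum of the two nonnegative gaps $J_r(\pi)-J_r(\pi')$ and $J_{r'}(\pi')-J_{r'}(\pi)$. Hence

$$D=\beta\,\mathrm{KL}(\pi\|\pi')+\beta\,\mathrm{KL}(\pi'\|\pi)-\langle g_\pi-g_{\pi'},\pi-\pi'\rangle.\tag{6}$$

Concavity and the definition of $D$ give part 2.

For part 3, concavity of $\langle z_\pi,\Omega_1\rangle$ gives $\langle g_\pi,\pi'-\pi\rangle\ge\langle z_\pi,S(\pi')-S(\pi)\rangle$. Add the symmetric inequality and use (6):

$$D\ge-\langle z_\pi-z_{\pi'},S(\pi)-S(\pi')\rangle .$$

The right side times $L_2$ is at least $\|z_\pi-z_{\pi'}\|^2$, by the inequality of Baillon & Haddad (1977). It is valid on an open convex set: for twice differentiable $\Omega_2$ the gradient difference is $-A(S(\pi)-S(\pi'))$ with $0\preceq A\preceq L_2I$, and mollification gives the general case. Now use $M_1^2L_2\le\lambda$.

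For part 4, $\beta\log(\pi/\pi')$ equals $r-r'+\langle z_\pi-z_{\pi'},\phi\rangle$ plus a normalizing constant at each prompt. Both terms have magnitude at most $1+\sqrt{\lambda D}$. ∎

## C Omitted Results and Proofs for Section 3

Take $C_0=4\cdot10^6$, and let $u$ be the largest perfect square not exceeding $\Lambda_s/10^4$. Then $u\ge400$ and $u\ge\Lambda_s/(4\cdot10^4)$. Set

$$h=\lfloor1/\beta\rfloor,\qquad d=uh,\qquad\tau=\tanh(1/4)>0.244,$$

so that $1/2\le\beta h\le1$.

For $m$ dividing $d$, split the coordinates into $d/m$ blocks of length $m$. Let $\mathcal S_m$ consist of the vectors that are $\pm1$ on one block and zero elsewhere. For $\theta\in\{\pm1\}^d$, the distribution on $\mathcal S_m$ proportional to $e^{\pm\langle c,\theta\rangle/4}$ has

$$\text{normalizer }\ (d/m)(2\cosh\tfrac14)^m\qquad\text{and mean }\ \pm\tau(m/d)\,\theta.\tag{7}$$

### C.1 A Chain with an Explicit State (Lemma 2)

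A *chain* has a depth $H$, a root factor $k$ dividing $u$, and secrets $\theta_1,\dots,\theta_{H+1}\in\{\pm1\}^d$. We take $k=1$ if $H=0$.

- A level-0 response is a clue $c\in\mathcal S_{kh}$. Its *gate* is $\chi=1$.
- For $1\le j\le H$, a level-$j$ response is a key and a clue, $(v,c)\in\mathcal S_d\times\mathcal S_h$. Its gate is $\chi=\mathbf 1[\langle v,\theta_j\rangle\ge d/8]$.
- Features consist of $H$ vectors in $\mathbb R^d$. A level-$j$ response puts $v/(2\sqrt d)$ in slot $j$ if $j\ge1$, and $-c/(2\sqrt d)$ in slot $j+1$ if $j<H$. All other slots are zero, so $\|\phi\|^2\le1/2$.

At level $j$, define

$$\ell(y)=\tfrac14\langle v,\theta_j\rangle+\tfrac14(2\chi-1)\langle c,\theta_{j+1}\rangle .$$

The first term is omitted at level 0. A chain may be declared *terminal*, in which case the second term is omitted at level $H$.

Let $Z_j$ be the sum of $e^{\ell(y)}$ over level $j$. By (7), it does not depend on the secrets. Given positive masses $m_0,\dots,m_H$ summing to one, set

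$$p(y)=m_je^{\ell(y)}/Z_j,\qquad\pi_{\rm ref}(y)\propto m_j/Z_j .$$

Then $p\propto\pi_{\rm ref}e^{\ell}$.

The normalizer in (7) is the same for both signs. Under $p$, the key at any level $j\ge1$ therefore has independent coordinates with mean $\tau\theta_j$. Hoeffding's inequality bounds the probability of a closed gate by $\exp(-0.119^2d/2)<1/4$. Thus

$$q:=\mathbb E_p[2\chi-1\mid\text{level }j]\in[1/2,1],$$

and $q$ depends on neither $j\ge1$ nor the secrets.

**Lemma 2.** *Let $\lambda_0>0$ and $\eta=\beta d/(\tau\lambda_0)$, so that $\eta\le5u/\lambda_0$. Suppose $\eta\le\frac k2(4u)^{-H}$. There are masses, independent of the secrets, with $m_H\ge\frac k2(4u)^{-H}$ such that at level $j$*

$$-\lambda_0\langle\mathbb E_p\phi,\phi(y)\rangle=\tfrac\beta4\langle v,\theta_j\rangle-\tfrac\beta4\langle c,\theta_{j+1}\rangle.\tag{8}$$

*The first term is omitted at level 0 and the second at level $H$.*

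*Proof.* The case $H=0$ is immediate. Otherwise, (7) shows that slot $j$ of $\mathbb E_p\phi$ is

$$\frac{\tau}{2\sqrt d}(m_j-\kappa_jm_{j-1})\,\theta_j,\qquad\text{where }\kappa_1=k/u\ \text{ and }\ \kappa_j=q/u\ \text{ for }j\ge2 .$$

Choose the masses backwards by $m_{j-1}=(m_j+\eta)/\kappa_j$. Slot $j$ then equals $-\frac{\beta\sqrt d}{2\lambda_0}\theta_j$, which gives (8).

It remains to make the masses sum to one. Start from $m_H=\frac k2(4u)^{-H}$. All masses are then at least $\eta$, so $m_{j-1}\le2m_j/\kappa_j$. This gives $m_j\le\frac k2(4u)^{-j}$ for $j\ge1$ and $m_0\le1/4$, so the total is below one. The total is continuous and unbounded in $m_H$. Increase $m_H$ until the total is one. ∎

### C.2 The Hard Instances

Both instances have levels $0,\dots,T$. The class $\mathcal R$ is indexed by $\theta=(\theta_1,\dots,\theta_{T+1})$, and a level-$j$ response has reward

$$r_\theta(y)=\tfrac12+\tfrac\beta2\,\chi\,\langle c,\theta_{j+1}\rangle\in[0,1].\tag{9}$$

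Let $r^0_\theta$ be the same reward with its values at level $T$ replaced by $1/2$. We establish the following property.

**(P)** *The policy $p$ maximizes $J_{r^0_\theta}$, and level $T$ has probability at least $(4u)^{-T}/48$ under $\rho$ and $p$.*

**One stage.** Use a single prompt carrying a terminal chain with $H=T$ and $k=1$. Let $\Omega=-\frac\lambda2\|C\|^2$. Since $\lambda\ge\Lambda_1^{T+1}\ge(10u)^{T+1}$, Lemma 2 applies with $\lambda_0=\lambda$. Equations (8) and (9) give $r^0_\theta+g_p=\frac12+\beta\ell$. Hence $p$ solves (2), and (P) holds.

To obtain unit-norm embeddings, split each response into two copies with equal reference mass. Give them the extra coordinates $\pm\sqrt{1-\|\phi\|^2}$. This coordinate has mean zero under $p$, so the fixed point is unchanged.

**Two stages.** Let $T_1=\lfloor T/2\rfloor$ and $T_2=\lceil T/2\rceil$. Let $k=1$ for even $T$ and $k=\sqrt u$ for odd $T$, so that

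$$k^{-1}u^{-T_1}=ku^{-T_2}=u^{-T/2}.$$

There are two prompts.

- Prompt $A$ carries a nonterminal chain of depth $T_1$ and root factor 1, with secrets $\theta_1,\dots,\theta_{T_1+1}$. It supplies levels $0,\dots,T_1$.
- Prompt $B$ carries a terminal chain of depth $T_2$ and root factor $k$, with secrets $\theta_{T_1+1},\dots,\theta_{T+1}$. Its non-root levels supply levels $T_1+1,\dots,T$. Its root responses belong to none of these levels and always have reward $1/2$.

Call the chain features $\phi^{\rm loc}$, padding with zeros as needed. Add a feature $\phi^{\rm pool}\in\mathbb R^d$. It equals $-c/(4\sqrt{kh})$ on the last level of $A$, equals $c/(2\sqrt{kh})$ on the root of $B$, and is zero elsewhere. The full feature has norm at most one. With $\lambda_0=\lambda/7$, take

$$\Omega_1(C)=\big(C^{\rm pool},\tfrac12\|C^{\rm loc}\|^2\big),\qquad\Omega_2(S^{\rm pool},t)=-\lambda_0\big(\tfrac12\|S^{\rm pool}\|^2+t\big).$$

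On $\|C\|<2$ and $\|S^{\rm pool}\|<2$, we may take $M_1=2$, $L_1=1$, $M_2=\sqrt5\lambda_0$ and $L_2=\lambda_0$. Assumption 1 therefore holds.

Since $\lambda\ge\Lambda_2^{T/2+1}\ge(400u)^{T/2+1}$,

$$\eta\le35u/\lambda\le\tfrac1{64}(4u)^{-T/2}\le\tfrac1{32}\min\{k^{-1}(4u)^{-T_1},\ k(4u)^{-T_2}\}.\tag{10}$$

Lemma 2 thus applies to both chains, giving masses $m^A_j$ and $m^B_j$. Put $a=q\,m^A_{T_1}$, or $a=1$ if $T_1=0$. Then $\frac14(4u)^{-T_1}\le a\le1$. Give prompt $B$ the probability

$$\alpha=\frac{a-4k\eta}{a+2km^B_0}.$$

By (10), $(4u)^{-T_1}/(24k)\le\alpha<1$. By (7), the pooled state of $p$ is

$$-\frac{\tau}{4u\sqrt{kh}}\big[(1-\alpha)a-2\alpha km_0^B\big]\theta_{T_1+1}=-\frac{\beta\sqrt{kh}}{\lambda_0}\,\theta_{T_1+1}.$$

The pooled part of $g_p$ is therefore $-\frac\beta4\langle c,\theta_{T_1+1}\rangle$ on the last level of $A$, and $\frac\beta2\langle c,\theta_{T_1+1}\rangle$ on the root of $B$. Together with (8) and (9), this gives $r^0_\theta+g_p=\frac12+\beta\ell$ at both prompts. Finally, $\alpha m^B_{T_2}\ge(4u)^{-T}/48$, so (P) holds.

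In both instances, the prompt distribution, reference and features are independent of $\theta$. The feature dimension and $\log|\mathcal R|$ are $O(Td)=O(T\Lambda_s/\beta)$.

### C.3 Proof of Theorem 1

Draw the secrets independently and uniformly.

**The last secret is valuable.** Under $p$ and $\pi_{\rm ref}$, the clue at level $T$ is uniform, and it does not enter the features. Whenever the gate at that level is open, replace the clue's conditional law under $p$ by the law proportional to $e^{\langle c,\theta_{T+1}\rangle/2}$. This leaves $\Omega$ unchanged. It gains $\beta h\log\cosh\frac12\ge0.06$ in reward minus KL cost per unit mass. Hence

$$\max_\pi J_{r_\theta}(\pi)\ge J_{r^0_\theta}(p)+\Gamma,\qquad\Gamma:=0.06\cdot\tfrac34\cdot\tfrac1{48}(4u)^{-T}.$$

For a policy $\pi$ chosen independently of $\theta_{T+1}$, property (P) gives

$$\mathbb E_{\theta_{T+1}}J_{r_\theta}(\pi)=J_{r^0_\theta}(\pi)\le J_{r^0_\theta}(p).$$

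Its regret, averaged over $\theta_{T+1}$, is therefore at least $\Gamma$.

**Each batch reveals one secret.** Give the learner exact rewards, from which it can simulate labels. Suppose it makes at most $N\le\frac14e^{d/128}$ comparisons on every transcript.

Consider a *censored run* with the same internal randomness. In batch $t$, levels below $t$ return their true rewards and all other responses return $1/2$. By induction, the queries of batch $t$ depend only on the internal randomness and $\theta_1,\dots,\theta_{t-1}$. The final output does not depend on $\theta_{T+1}$.

A response at level $j\ge t$ that is queried in batch $t$ is thus independent of $\theta_j$. By Hoeffding's inequality, its gate is open with probability at most $e^{-d/128}$. Let $G$ be the event that all such gates are closed. A union bound over the at most $2N$ responses gives $\mathbb P(G)\ge1/2$.

On $G$, the censored and true runs coincide. The event $G$ does not depend on $\theta_{T+1}$, and regret is nonnegative. Therefore

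$$\mathbb E\,\mathrm{Reg}\ge\Gamma/2>(10^4u)^{-T}\ge\Lambda_s^{-T}\ge\varepsilon .$$

Some fixed $\theta$ attains this average. Since $d\ge400$ and $d\ge u/(2\beta)$, we have $\frac14e^{d/128}\ge e^{d/256}\ge e^{c_0\Lambda_s/\beta}$ for an absolute constant $c_0>0$. ∎

## D Omitted Results and Proofs for Section 4

### D.1 Estimation and Change of Measure (Lemmas 3 and 4)

Write $v_\mu(\delta)=\mathbb E_{x\sim\rho}\mathrm{Var}_{y\sim\mu(\cdot\mid x)}\delta(x,y)$. Set $r_{T+1}=r^\star$ and

$$W_t=\sum_{i=t}^Tv_{\mu_{t-1}}(r_i-r^\star),\qquad W=\sum_{t=1}^TW_t .$$

Let $W(x)$ be the same sum with the variances taken at prompt $x$, so that $W=\mathbb E_xW(x)$. For $i,j\in\{t,\dots,T+1\}$,

$$v_{\mu_{t-1}}(r_i-r_j)\le2W_t,\tag{11}$$

and the analogous bound holds at each prompt.

**Lemma 3.** *For any sampling policies determined by earlier batches, $\mathbb EW\le26\,T\log|\mathcal R|/n$.*

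*Proof.* We use the standard likelihood argument (Zhang, 2006). Let $h_t(r)$ be one minus the Hellinger affinity between the label laws under $r$ and $r^\star$, averaged over a triple from batch $t$. The conditional expectation of the square-root likelihood ratio of one observation is $1-h_t(r)\le e^{-h_t(r)}$.

Let $\mathcal L_i(r)$ be the likelihood ratio of $r$ to $r^\star$ on the first $i$ batches. For each fixed $r$,

$$\mathbb E\Big[\mathcal L_i(r)^{1/2}\exp\Big(n\sum_{t\le i}h_t(r)\Big)\Big]\le1 .$$

Sum over $r\in\mathcal R$, use $\mathcal L_i(r_i)\ge1$, and apply Jensen's inequality. This gives $\mathbb E\sum_{t\le i}h_t(r_i)\le\log|\mathcal R|/n$.

For Bernoulli laws, one minus the affinity is at least half the squared difference of the means. Reward gaps lie in $[-1,1]$, and the two responses are independent given the prompt. Hence

$$h_t(r)\ge\sigma'(1)^2\,v_{\mu_{t-1}}(r-r^\star)\ge v_{\mu_{t-1}}(r-r^\star)/26 .$$

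Sum over $i$. ∎

**Lemma 4.** *Let $|\delta|\le1$, $v=v_\mu(\delta)$ and $u\ge1$.*

1. *If $q\le K\mu$ pointwise, then for every policy $p$,*
$$|\langle\delta,q-\mu\rangle|\le\sqrt{Kv},\qquad|\langle\delta,p-q\rangle|\le\frac{\beta\,\mathrm{KL}(p\|q)}{u}+\frac{e^{2u/\beta}Kv}4 .$$
2. *If $\Omega$ is as in Lemma 1, $\delta=r-r'$ and $\pi_r,\pi_{r'}\le K\mu$, then $D(r,r')\le Kv/\beta$.*

*Proof.* Center $\delta$ at each prompt under $\mu$, obtaining $\bar\delta$ with $|\bar\delta|\le2$. Centering does not affect pairings with policy differences. The first inequality is Cauchy–Schwarz.

For the second, put $\kappa=u/\beta\ge1$. The power series gives $e^{\kappa\bar\delta}\le1+\kappa\bar\delta+e^{2\kappa}\bar\delta^2/4$. By the Gibbs variational inequality,

$$\kappa\langle\bar\delta,p\rangle\le\mathrm{KL}(p\|q)+\log\langle e^{\kappa\bar\delta},q\rangle\le\mathrm{KL}(p\|q)+\kappa\langle\bar\delta,q\rangle+e^{2\kappa}Kv/4 .$$

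Divide by $\kappa$, and repeat for $-\delta$.

For part 2, use Cauchy–Schwarz, the inequality $(a-b)^2/(a+b)\le\frac12(a-b)\log(a/b)$, and Lemma 1(2):

$$D^2\le\langle\bar\delta^2,\pi_r+\pi_{r'}\rangle\cdot\tfrac12\big[\mathrm{KL}(\pi_r\|\pi_{r'})+\mathrm{KL}(\pi_{r'}\|\pi_r)\big]\le KvD/\beta.\qquad∎$$

### D.2 On-Policy Batches (Theorem 2)

Let $E_t=\max_{t\le i,j\le T+1}D(r_i,r_j)$. By Lemma 1(2), $E_0\le2$ and $\mathrm{Reg}\le E_T$.

**Part 1.** For $i\ge t$, we have $\beta\,\mathrm{KL}(\pi_{r_i}\|\pi_{r_{t-1}})\le E_{t-1}$. Take $i,j\ge t$ and apply Lemma 4(1) with $\delta=r_i-r_j$, $q=\mu=\pi_{r_{t-1}}$ and $u=2w$, once to $\pi_{r_i}$ and once to $\pi_{r_j}$. With (11), this gives $E_t\le E_{t-1}/w+e^{4w/\beta}W_t$. Hence

$$E_t\le2w^{-t}+e^{4w/\beta}W.\tag{12}$$

Lemma 3 proves part 1.

**Part 2.** First let $\Omega$ be pooled. We claim that $\mathrm{Reg}\le e^{7w/\beta}W$ in every realization.

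If $e^{4w/\beta}W>2w^{1-T}$, then (12) gives $E_T\le2e^{4w/\beta}W$, which suffices.

Otherwise $E_{T-1}\le4w^{1-T}$, so $\sqrt{\lambda E_{T-1}}\le2w$. By Lemma 1(4), both $\pi_{r_T}$ and $\pi_{r^\star}$ are at most $e^{6w/\beta}\mu_{T-1}$. Lemma 4(2) gives

$$\mathrm{Reg}\le e^{6w/\beta}W/\beta\le e^{7w/\beta}W .$$

A per-prompt objective splits into single-prompt problems, each of which is pooled. The preceding argument is deterministic, so it applies at each prompt with $W(x)$ in place of $W$. Averaging gives the same claim. Lemma 3 proves part 2.

For the final statement, use part 2 with $w=\Lambda_1$ when $\Lambda_1=\lambda^{1/(T+1)}$. Otherwise use part 1 with $w=(4/\varepsilon)^{1/T}\le4\Lambda_1$. ∎

### D.3 Gaussian Reference Tilts (Theorem 3)

If $\varepsilon^{-1/T}\le w$, then $\varepsilon^{-1/T}\le4\Lambda_2$, and Theorem 2(1) with parameter $(4/\varepsilon)^{1/T}$ suffices. Otherwise

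$$w=4\Lambda_2\ge4,\qquad\lambda^2\le w^{T+2},\qquad\varepsilon\le w^{-T}.\tag{13}$$

We show that, under (13), $n\ge26\,Te^{110w/\beta}\log|\mathcal R|/\varepsilon^4$ gives expected regret at most $6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ preserves (13) and proves the theorem.

**A good event.** Put $\zeta=\varepsilon^2e^{-110w/\beta}$. By Lemma 3 and Markov's inequality, $W\le\varepsilon\zeta$ with probability at least $1-\varepsilon$. Work on this event.

Since $\mu_t\ge\pi_{r_t}/2$, variances under $\pi_{r_t}$ are at most twice those under $\mu_t$. Thus (12) holds with $2W$ in place of $W$, giving $E_t\le4w^{-t}$. By Lemma 1(3),

$$M_1\|z_{\pi_{r_i}}-z_{\pi_{r_t}}\|\le R_t/2\qquad(i\ge t).\tag{14}$$

Prompts with $W(x)>\zeta$ have total probability at most $\varepsilon$. Fix any other prompt. Until the last step, all pairings and divergences refer to this prompt, and $C(p)=\mathbb E_p\phi$.

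**Nested candidate sets.** Problem (4) is a single-prompt pooled problem of curvature at most $\lambda$, so Lemma 1 applies to it. Define

$$\mathcal P_t=\big\{Q_t[r_i+\langle b,\phi\rangle]:\ t\le i\le T+1,\ \|b\|\le R_t\big\}.$$

The fixed-point condition (2) shows that $\pi_{r_i}(\cdot\mid x)=Q_i[r_i]$. It also shows that

$$Q_i[f]=Q_t[f+\langle b',\phi\rangle],\qquad b'=D\Omega_1(C(Q_i[f]))^\top(z_{\pi_{r_i}}-z_{\pi_{r_t}}).$$

By (14) and $R_t\le R_{t-1}/2$, we obtain $\mathcal P_t\subseteq\mathcal P_{t-1}$, and $\pi_{r_i}(\cdot\mid x)\in\mathcal P_t$ for $i\ge t$.

For $p=Q_t[r_i+\langle b,\phi\rangle]\in\mathcal P_t$, put $\tilde p=Q_t[r_t+\langle b,\phi\rangle]\in\mathcal P_t$. Let $F_t$ be the supremum of the disagreement $\langle r_i-r_t,p-\tilde p\rangle$ over the allowed $i$ and $b$. Then $F_0\le2$.

**Coverage in KL.** Fix such $p$ and $\tilde p$, with $t<T$, and define

$$q_\xi=Q_t[r_t+\langle b+\gamma_t\xi,\phi\rangle],\qquad d_\xi=\gamma_t\langle\xi,C(q_\xi)-C(\tilde p)\rangle .$$

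The quantity $d_\xi$ is the disagreement between the rewards defining $q_\xi$ and $\tilde p$, so $d_\xi\ge\beta\,\mathrm{KL}(q_\xi\|\tilde p)$. The Gibbs variational inequality gives

$$\frac{2\gamma_t}\beta\langle\xi,C(q_\xi)\rangle\le\frac{d_\xi}\beta+\log\mathbb E_{y\sim\tilde p}\,e^{2\gamma_t\langle\xi,\phi(y)\rangle/\beta}.$$

Average over $\xi$. The left side has mean $2\mathbb Ed_\xi/\beta$. By Jensen's inequality, the logarithm has mean at most $2\gamma_t^2/\beta^2$. Therefore

$$\mathbb Ed_\xi\le2\gamma_t^2/\beta=2R_t^2/w.\tag{15}$$

Let $G$ be the objective maximized by $\tilde p$. Apply Lemma 1(1) to $G+\gamma_t\langle\xi,C(\cdot)\rangle$, and use $G(q_\xi)\le G(\tilde p)$:

$$\beta\,\mathrm{KL}(p\|q_\xi)\le G(\tilde p)-G(p)+d_\xi+\gamma_t\langle\xi,C(\tilde p)-C(p)\rangle .$$

By Lemma 1(2) and (15), the right side has mean at most $F_t+2R_t^2/w$.

Let $A=\{\langle b,\xi\rangle\le0\}$, which has probability at least $1/2$, and put $\bar q=\mathbb E[q_\xi\mid A]$. On $A$, the density ratio of $\mathcal N(b,\gamma_t^2I)$ to $\mathcal N(0,\gamma_t^2I)$ at $b+\gamma_t\xi$ is at most $e^{\|b\|^2/(2\gamma_t^2)}\le e^{w/(2\beta)}$. By (5), and by convexity and nonnegativity of KL,

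$$\bar q\le4e^{w/(2\beta)}\mu_t\le e^{w/\beta}\mu_t,\qquad\beta\,\mathrm{KL}(p\|\bar q)\le2F_t+4R_t^2/w.\tag{16}$$

**Contraction.** For $t\ge1$, both policies in the definition of $F_t$ belong to $\mathcal P_{t-1}$. Each therefore satisfies (16) at index $t-1$, with its own $\bar q$. Apply both bounds of Lemma 4(1) to each policy, with $\mu=\mu_{t-1}$, $\delta=r_i-r_t$, $K=e^{w/\beta}$ and $u=8w$. By (11), $v\le2\zeta$, so the terms involving $v$ total at most $\varepsilon$. Thus

$$F_t\le\frac{F_{t-1}}{2w}+16\lambda w^{-t-1}+\varepsilon .$$

Since $\varepsilon\le w^{-t}$, induction gives $F_t\le(2+32\lambda/w)w^{-t}$. By (13), $\lambda F_{T-1}\le34w^2$.

**Pointwise coverage.** Now take $t=T-1$. Lemma 1(4) gives $p\le e^{13w/\beta}\tilde p$.

By (2) and Lemma 1(3), $\beta\log(\tilde p/q_\xi)$ equals $\langle e_\xi-\gamma_t\xi,\phi\rangle$ plus a constant, for some $e_\xi$ with $\|e_\xi\|\le\sqrt{\lambda d_\xi}$. Its mean under $q_\xi$ is nonpositive. For each response $y$, we therefore have

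$$\beta\log\frac{\tilde p(y)}{q_\xi(y)}\le\langle e_\xi-\gamma_t\xi,\ \phi(y)-C(q_\xi)\rangle\le2\sqrt{\lambda d_\xi}+d_\xi+\gamma_t|\langle\xi,\phi(y)-C(\tilde p)\rangle| .$$

Here $R_t^2/w=16\lambda w^{-T}$. By (13) and (15), the three terms have conditional means given $A$ at most $16w$, $64w$ and $16w$, respectively. Jensen's inequality gives $\tilde p\le e^{96w/\beta}\bar q$. Combining this with (16),

$$p\le e^{110w/\beta}\mu_{T-1}\qquad\text{for all }p\in\mathcal P_{T-1}.$$

**Conclusion.** Both $\pi_{r_T}(\cdot\mid x)$ and $\pi_{r^\star}(\cdot\mid x)$ lie in $\mathcal P_{T-1}$. By the first bound of Lemma 4(1), this prompt contributes at most $2\sqrt{e^{110w/\beta}\zeta}=2\varepsilon$ to $D(r_T,r^\star)$, before weighting by $\rho$. The excluded prompts contribute at most $2\varepsilon$ in total. Regret is thus at most $4\varepsilon$ on the good event, and it is always at most 2. Hence $\mathbb E\,\mathrm{Reg}\le6\varepsilon$. ∎

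### D.4 The Number of Batches (Corollary 1)

Put $L=\log(1/\varepsilon)$ and $b=\min\{1,sa\}$. Then

$$\log\Lambda_s=L\min\{sa/(T+s),\ 1/T\}.$$

If $T=\lceil bL/\log L\rceil$, then $\Lambda_s\le L$, and Theorems 2 and 3 use polynomially many labels.

If $T=\lfloor(1-\delta)bL/\log L\rfloor$ for a fixed $\delta\in(0,1)$, then $\Lambda_s=L^{1/(1-\delta)+o(1)}$. Theorem 1 gives an instance with $\log|\mathcal R|=L^{O(1)}$ that needs $\exp(\Omega(\Lambda_s))$ labels. This is superpolynomial in $1/\varepsilon$ and $\log|\mathcal R|$, and using fewer batches cannot help. ∎
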